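\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\U}{{\cal U}}
\newcommand{\B}{{\cal B}}
\newcommand{\RR}{{\cal R}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}
\newcommand{\done}{\hfill$\Box$}

\title{\Large\bf Critical Risk Aversion for the Two-Regions Property under Consumption-Wealth Utility and a Constant Borrowing Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor draws utility from consumption and wealth and may hold at most a fixed amount of the risky asset. We ask for which preferences the limit binds exactly above one wealth threshold, which is the two-regions property of Tian and Zhu. At a zero interest rate we give two exact answers. For a given utility of wealth $v$, the property holds for $u(c)+v(x)$ with every $u$ if and only if $v$ satisfies an explicit integral inequality. For general consumption-wealth utility, it holds whenever relative risk aversion in wealth is at most an explicit constant, and no larger constant suffices. At any positive interest rate the property can fail even for utility of consumption alone. In that case we confine the critical relative risk aversion to an explicit interval, whose length tends to zero with the interest rate. In the counterexamples, the binding set within a certain wealth interval can be any prescribed open set.
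\end{abstract}

\section{Introduction}

In the model of Merton (1971), an investor with constant relative risk aversion (CRRA) holds an amount of stock proportional to wealth. One therefore expects a limit on this amount to be slack for a poor investor and binding for a rich one. Grossman and Vila (1992) and Vila and Zariphopoulou (1997) study limits that are affine in wealth. The latter confirm this picture for CRRA utility of consumption, under a parameter restriction. Zariphopoulou (1994) proves that the value function is $C^2$ for a general utility of consumption and a concave limit. Tian and Zhu (2022a) analyze a constant limit, motivated by retirement portfolios.

The closest work is Tian and Zhu (2022b). As in Bakshi and Chen (1996) and Federico, Gassiat, and Gozzi (2015), their utility $f(c,x)$ depends on consumption $c$ and wealth $x$. They prove $C^2$ smoothness. For a constant limit they also obtain the {\em two-regions property}: the limit binds above one wealth threshold and is slack below it. Their hypothesis is a single-crossing condition on an auxiliary function $m$. At a zero interest rate they verify it for every utility $u(c)$ of consumption alone, and for CRRA utility $v(x)$ of wealth alone. When both arguments enter, $m$ involves the unknown value function, and their result for $u(c)+v(x)$ remains conditional. One might hope that the condition is only technical, and we know of no earlier example in this model in which the property fails for a constant limit.

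This paper determines how far these results extend. Let $r$ be the interest rate, $\delta$ the discount rate, and $\theta$ half the squared Sharpe ratio. We have two main findings.

The first concerns utility of wealth when $r=0$. Theorem \ref{thm:iff} gives a necessary and sufficient condition on $v$ for $u(c)+v(x)$ to have the two-regions property for every $u$. The condition can fail for CRRA $v$, so the two unconditional results of Tian and Zhu (2022b) cannot be combined. Theorem \ref{thm:wealth} covers utilities that need not be additive. The largest bound on $-xf_{xx}/f_x$ that guarantees the property is exactly the solution $R$ of
\[
\int_0^\infty e^{-\delta s/(\delta+\theta)}(1+s)^{-R}\,ds=1 .
\]

The second finding is that the zero interest rate matters. For every $r>0$, the property fails for some utility of consumption alone. Theorem \ref{thm:interest} gives explicit upper and lower bounds on the relative risk aversion at which failure begins. For $r=0.02$, $\delta=0.05$ and $\theta=0.04$, every utility with relative risk aversion at most $4.44$ has the property, while some utility with relative risk aversion at most $4.51$ does not. The bounds do not coincide, but their difference is $O(r)$ as $r\downarrow0$.

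The positive statements all come from one criterion on the primitives, Theorem \ref{thm:criterion}. To prove it, we test the HJB equation against a simple suboptimal policy and take a Laplace transform. The criterion also limits further smoothness: the value function is $C^3$, but has no fourth derivative at the threshold. For the counterexamples we prescribe the investment policy and recover the utility of consumption. This inverse approach is due to Black (1988), and was developed by He and Huang (1994) and Cox, Hobson, and Ob\l\'oj (2014). Here it has to be carried out under a binding constraint, with either the utility of wealth or the bound on risk aversion fixed in advance.

Section \ref{sec:model} sets out the model. Section \ref{sec:criterion} states the criterion, and Section \ref{sec:sharp} shows how sharp it is. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

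\section{Model Setup}\label{sec:model}

Fix $\mu>r\ge0$, $\sigma>0$, $\delta>0$ and $L>0$, and let $(B_t)$ be a standard Brownian motion. The investor chooses a progressively measurable consumption rate $c_t\ge0$ and risky investment $\pi_t\le L$, with $\int_0^t(c_s+\pi_s^2)ds<\infty$ for all $t$. Wealth follows
\[
dX_t=\pi_t[(\mu-r)dt+\sigma dB_t]+(rX_t-c_t)dt,\qquad X_0=x,
\]
and must remain nonnegative. The value function is
\[
V(x)=\sup_{(c,\pi)}\mathbb E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt .
\]
Put
\[
\theta=\frac{(\mu-r)^2}{2\sigma^2},\qquad \ell=\frac{\sigma^2L}{\mu-r},
\]
and let $k>1$ and $-\eta\le0$ be the roots of
\begin{equation}\label{eq:roots}
\theta z^2-(\delta-r+\theta)z-r=0 .
\end{equation}
Up to the sign of $z$, this is the characteristic equation of Karatzas, Lehoczky, Sethi, and Shreve (1986). If $r=0$, then $\eta=0$ and $k=1+\delta/\theta$.

\begin{assu}\label{ass}
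\begin{enumerate}
\item $f$ is continuous and concave on $[0,\infty)^2$, is $C^2$ on $(0,\infty)^2$, and $f(0,0)=0$.
\item $f_c>0$, $f_{cc}<0$ and $f_x\ge0$. For each $x>0$, $f_c(0+,x)=\infty$ and $f_c(\infty,x)=0$.
\item $f(c,x)\le M(1+c^\gamma+x^\gamma)$ for some $M>0$ and $0<\gamma<1-1/k$.
\end{enumerate}
\end{assu}

The restriction on $\gamma$ is the usual finiteness condition $\delta>r\gamma+\theta\gamma/(1-\gamma)$. We call a function $u$ of one variable a {\em utility function} if $u\in C[0,\infty)\cap C^2(0,\infty)$, $u(0)=0$, $u'>0>u''$, $u'(0+)=\infty$, and $u(z)=O(z^\gamma)$ at infinity for some $0<\gamma<1-1/k$. If $u$ and $v$ are utility functions, then $u(c)$ and $u(c)+v(x)$ satisfy Assumption \ref{ass}.

Write $p(x,\zeta)=\max_{c\ge0}\{f(c,x)-c\zeta\}$ for $x,\zeta>0$.

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{ass}, $V\in C[0,\infty)\cap C^3(0,\infty)$. It is concave, with $V(0)=0$, $V'>0$, and $V(x)=O(x^\gamma)$ at infinity. For $x>0$,
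\begin{equation}\label{eq:HJB}
\delta V=\max_{\pi\le L}\Big[(\mu-r)\pi V'+\tfrac12\sigma^2\pi^2V''\Big]+p(x,V')+rxV' .
\end{equation}
\end{lemma}

The $C^2$ property is due to Zariphopoulou (1994) and Tian and Zhu (2022b), under slightly different hypotheses. We include a short proof that covers ours and gives the third derivative.

Let $c^*(x)$ and $\pi^*(x)$ be the maximizers in (\ref{eq:HJB}), so that $f_c(c^*(x),x)=V'(x)$. The unconstrained and constrained regions are
\[
\U=\{x>0:V'(x)+\ell V''(x)<0\},\qquad \B=\{x>0:V'(x)+\ell V''(x)>0\}.
\]
Thus $\pi^*<L$ exactly on $\U$, and the constraint binds strictly on $\B$. The {\em two-regions property} means that $\U=(0,x^*)$ and $\B=(x^*,\infty)$ for some $x^*\in(0,\infty)$.

At the other extreme, a family of preferences has {\em arbitrary regions} if there is a nonempty interval $(a,b)$ with the following property. For any disjoint open sets $O_1,O_2\subseteq(a,b)$, some member of the family has
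\[
\U\cap(a,b)=O_1,\qquad \B\cap(a,b)=O_2 .
\]
In such a family the constraint can switch on and off infinitely often as wealth increases.

\section{A Criterion for the Two-Regions Property}\label{sec:criterion}

Tian and Zhu (2022b, Lemma 2) show that the constraint is slack near zero wealth. We need a version that is uniform over preferences.

\begin{lemma}\label{lem:slack}
Under Assumption \ref{ass}, $(0,\ell/k]\subseteq\U$.
\end{lemma}

Let $Df=rf_c+f_x$. This is the marginal utility of a unit of wealth that is kept while its interest is consumed. Define
\begin{equation}\label{eq:G}
G(c,x)=k\int_0^\infty e^{-(k-1)t}\,Df(c+r\ell t,\,x+\ell t)\,dt-Df(c,x)
\end{equation}
and
\[
{\cal D}=\big\{(c,x):\ c>0,\ x>\ell/k,\ [(\delta+\theta)\ell+rx-c]\,f_c(c,x)\le\ell\,Df(c,x)\big\}.
\]
The integral converges because $Df$ is nonnegative and, by concavity, nonincreasing along the ray. Neither $G$ nor ${\cal D}$ involves the value function.

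\begin{theorem}\label{thm:criterion}
Under Assumption \ref{ass}, suppose that $G(c+r\ell t,x+\ell t)>0$ for all $(c,x)\in{\cal D}$ and $t\ge0$. Then either $\U=(0,\infty)$, or the two-regions property holds with $x^*>\ell/k$. In the second case $V$ has no fourth derivative at $x^*$.
\end{theorem}

The idea is as follows. Suppose that $V'+\ell V''$ vanishes at $x_0$. At higher wealth the investor could invest $L$ and consume $c^*(x_0)+r(x-x_0)$. Under this policy wealth has constant drift and volatility. The HJB equation thus gives a linear differential inequality with constant coefficients on $[x_0,\infty)$, with equality at $x_0$. A Laplace transform at the positive characteristic root eliminates the values of $V$ beyond $x_0$. What remains forces $V'+\ell V''$ to cross zero upward, so it has at most one zero.

\section{Sharpness of the Criterion}\label{sec:sharp}

When $r=0$ and utility is additive, the sign of $G$ is also necessary.

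\begin{theorem}\label{thm:iff}
Let $r=0$ and let $v$ be a utility function. The two-regions property holds for $f(c,x)=u(c)+v(x)$ with every utility function $u$ if and only if
\begin{equation}\label{eq:iff}
\int_0^\infty e^{-\delta t/\theta}\big[\mu v'(x+\ell t)+\sigma^2Lv''(x+\ell t)\big]dt\ge0
\qquad\text{for all }x>\frac{\theta\ell}{\delta+\theta}.
\end{equation}
If (\ref{eq:iff}) fails, then the family $u(c)+v(x)$, with $v$ fixed and $u$ ranging over utility functions, has arbitrary regions.
\end{theorem}

The bracket in (\ref{eq:iff}) is the function whose single crossing Tian and Zhu (2022b, Proposition 3) require for utility of wealth alone. Once an arbitrary utility of consumption is added, single crossing is no longer enough. What matters is the sign of an exponential average of this function.

To express the results through relative risk aversion, for $w>0$ let $\RR(w)$ be the solution $R$ of
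\begin{equation}\label{eq:R}
\int_0^\infty e^{-(1-1/k)s}\Big(1+\frac sw\Big)^{-R}ds=1 .
\end{equation}
It exists and is unique, since the integral decreases strictly from $k/(k-1)$ to $0$ as $R$ runs over $[0,\infty)$.

\begin{lemma}\label{lem:R}
For every $w>0$, $\ \dfrac{w(w+2)}{k(w+1)}<\RR(w)<\dfrac{w+1}{k}$.
\end{lemma}

\begin{theorem}\label{thm:wealth}
Let $r=0$.
\begin{enumerate}
\item If $f$ satisfies Assumption \ref{ass}, $f_x>0$, and $-xf_{xx}/f_x\le\RR(1)$ on $(0,\infty)^2$, then the two-regions property holds.
\item For every $R>\RR(1)$ there is a utility function $v$ with $-xv''/v'\le R$ such that the family $u(c)+v(x)$ has arbitrary regions. If $R<1$, one may take $v(x)=x^{1-R}/(1-R)$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:R}, the critical value satisfies
\begin{equation}\label{eq:R1}
\frac{3\theta}{2(\delta+\theta)}<\RR(1)<\frac{2\theta}{\delta+\theta}.
\end{equation}
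It does not depend on $L$. Part 1 places no restriction on $f_{cc}$ or $f_{cx}$ beyond Assumption \ref{ass}. With a positive interest rate, by contrast, risk aversion in consumption matters.

\begin{theorem}\label{thm:interest}
Let $r>0$ and $f(c,x)=u(c)$, where $u$ is a utility function.
\begin{enumerate}
\item The two-regions property holds if $-cu''/u'\le\RR(k/\eta)$ on $(0,\infty)$. In particular, it holds if
\[
-\frac{cu''(c)}{u'(c)}\le\frac1\eta+\frac1{k+\eta}\qquad\text{for all }c>0 .
\]
\item For every $R>\dfrac1\eta+\dfrac1k$, the family of utility functions with $-cu''/u'\le R$ has arbitrary regions.
\end{enumerate}
\end{theorem}

The two explicit bounds differ by $\eta/(k(k+\eta))$, which is less than $r/(\theta k^3)$. We do not determine the critical value within this interval.

\section{Examples and Implications}\label{sec:examples}

\subsection{Time-separable preference}

Take $r=0.02$, $\delta=0.05$ and $\theta=0.04$, which corresponds to a Sharpe ratio of about $0.28$. Then $k=2$ and $\eta=1/4$. By Theorem \ref{thm:interest}, the critical bound on relative risk aversion lies between $40/9$ and $9/2$, whatever the limit $L$.

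As $r\downarrow0$ with $\delta$ and $\theta$ fixed, the critical bound is asymptotic to $(\delta+\theta)/r$. Proposition 2 of Tian and Zhu (2022b), which allows every $u$ when $r=0$, is the limiting case. It does not extend to any positive interest rate.

\subsection{Additive specification}

Let $r=0$ and $f(c,x)=u(c)+\beta x^{1-R}$, with $\beta>0$ and $1/k<R<1$. Condition (\ref{eq:iff}) reduces to $R\le\RR(1)$. It does not involve $\beta$, and it is not affected by $L$.

For instance, consider $u(c)+\sqrt x$. By (\ref{eq:R1}), the two-regions property holds for every $u$ if $\theta<\delta\le2\theta$. If $\delta\ge3\theta$, there is a utility function $u$ for which $\U$ and $\B$ both have infinitely many components. Yet each of the two summands, taken alone, has the two-regions property by Tian and Zhu (2022b, Propositions 2 and 3).

\subsection{Multiplicative specification}

Let $r=0$ and $f(c,x)=c^ax^b$, with $a,b>0$ and $a+b<1-1/k$. Here $-xf_{xx}/f_x=1-b$. Theorem \ref{thm:wealth} gives the two-regions property if $1-b\le\RR(1)$, and hence for all such $a$ and $b$ if $\delta\le\theta/2$. No hypothesis on $V$ is needed. We do not claim that the bound is necessary within this family.

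\section{Conclusion}\label{sec:conclusion}

A constant limit on risky investment need not produce a single wealth threshold. At a zero interest rate, we have identified the utilities of wealth that preserve the threshold when any utility of consumption is added, and the exact critical relative risk aversion in wealth. At a positive interest rate, utility of consumption alone has a finite critical relative risk aversion. Its exact value inside the interval of Theorem \ref{thm:interest} remains open.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

We measure wealth in units of $\ell$, risky investment in units of $L$, and time in units of $1/\theta$. This does not change $k$, $\eta$, relative risk aversions, or the sign of $G$. We may therefore assume that $\mu-r=\sigma^2=2$ and $L=\ell=\theta=1$. By (\ref{eq:roots}),
\begin{equation}\label{eq:id}
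r=k\eta,\qquad \delta-r+1=k-\eta,\qquad \delta=(k-1)(1+\eta).
\end{equation}
For $0<\gamma<1-1/k$, the function $\psi(x)=x^\gamma$ satisfies
\begin{equation}\label{eq:psi}
\max_{\pi\in\mathbb R}[2\pi\psi'+\pi^2\psi'']+rx\psi'=\Big(\frac{\gamma}{1-\gamma}+r\gamma\Big)\psi<\delta\psi .
\end{equation}
The map $s\mapsto\max_{0\le\pi\le1}(2\pi-\pi^2s)$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Its inverse is the $C^1$ function
\[
A(w)=1/w\quad(0<w\le1),\qquad A(w)=2-w\quad(w\ge1).
\]
If $I(x,\zeta)$ is the maximizer defining $p$, then $p_\zeta=-I$ and $p_x=f_x(I,x)$. Hence $p$ is $C^2$ and strictly convex in $\zeta$. The letter $C$ denotes positive constants that may change from line to line.

\pf{Lemma \ref{lem:smooth}}

\step1 It suffices to prove the lemma for the value function of the problem with $0\le\pi_t\le1$. Indeed, a concave increasing solution of the HJB equation of that problem also solves (\ref{eq:HJB}). Being nonnegative, it dominates the utility of every strategy with $\pi_t\le1$. This follows from It\^o's formula and localization up to the time when wealth reaches zero, after which no utility accrues. So the two value functions agree.

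Let $V$ now denote the value function with $0\le\pi_t\le1$. For each $\epsilon>0$ we have $f\le\epsilon+M_\epsilon(c^\gamma+x^\gamma)$. By (\ref{eq:psi}), $\epsilon/\delta+C_\epsilon x^\gamma$ is a classical supersolution for large $C_\epsilon$, and so it bounds $V$. This gives the growth bound and $V(0+)=V(0)=0$. It is standard that $V$ is concave, strictly increasing, and a viscosity solution of its HJB equation; see Zariphopoulou (1994) and Fleming and Soner (2006). That equation is
\[
\max_{0\le\pi\le1}[2\pi V'+\pi^2V'']=H(x,V'),\qquad H(x,\zeta):=\delta V(x)-p(x,\zeta)-rx\zeta .
\]
It holds pointwise wherever $V$ is twice differentiable, hence almost everywhere.

\step2 We exclude kinks as in Xu and Yi (2016) and Tian and Zhu (2022b). Since $H(x,V')\ge0$ almost everywhere, $H(x,V'(x\pm))\ge0$ for all $x>0$. Suppose that $V'(x+)<\zeta<V'(x-)$. Upper test functions at $x$ with slope $\zeta$ and second derivative tending to $-\infty$ give $H(x,\zeta)\le0$. This contradicts the strict concavity of $H$ in $\zeta$. So $V$ is $C^1$, and
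\[
W(x):=H(x,V'(x))/V'(x)
\]
is continuous and nonnegative. Almost everywhere, $W>0$ and
\begin{equation}\label{eq:V2}
V''=-A(W)V' .
\end{equation}

\step3 Suppose that $W(x_0)=0$. The concave function $H(x_0,\cdot)$ vanishes at $V'(x_0)$, so it is nonpositive on one side of that point. As $V'$ is monotone, $H(x_0,V'(x))\le0$ for $x$ on one side of $x_0$. Since $H$ is locally Lipschitz, $W(x)\le C|x-x_0|$ for nearby $x$ on that side. By (\ref{eq:V2}), $V''$ is then not integrable near $x_0$, which is impossible for a concave function.

Hence $W>0$ everywhere, and (\ref{eq:V2}) holds in the viscosity sense with a continuous right-hand side. It follows that $V$ is $C^2$. Then $W$ is $C^1$, so $V$ is $C^3$, and in turn $W$ is $C^2$. \done

\bigskip
By (\ref{eq:V2}), $\U=\{W<1\}$ and $\B=\{W>1\}$. Differentiating the definition of $W$ gives
\begin{equation}\label{eq:W}
W'=\delta-r-\frac{f_x(c^*,x)}{V'}+A(W)(W+rx-c^*).
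\end{equation}
Where $W\le1$, this is a form of Black's equation:
\begin{equation}\label{eq:WU}
W'=k-\eta-\frac{f_x(c^*,x)}{V'}+\frac{rx-c^*}{W}.
\end{equation}

\pf{Lemma \ref{lem:slack}}
Since $p\ge0$, we have $W\le\delta V/V'$, and so $W(0+)=0$. Let $x_1$ be the first point where $W=1$, if there is one. At any point of $(0,x_1]$ where $W\ge kx$, (\ref{eq:WU}) gives $W'<k-\eta+r/k=k$. Thus $W-kx$ has a negative derivative wherever it is nonnegative on $(0,x_1]$. It tends to zero at the origin, so it must be negative throughout $(0,x_1]$. Hence $x_1>1/k$. \done

\bigskip
The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
Let $W(x_0)=1$ and $c_0=c^*(x_0)$. Suppose that $g(t):=G(c_0+rt,x_0+t)\ge0$ for all $t\ge0$. Then
\[
V'(x_0)W'(x_0)\ge G(c_0,x_0).
\]
The inequality is strict unless $c^*(x_0+t)=c_0+rt$ for all $t\ge0$.
\end{lemma}

\noindent{\bf Proof.}
Put $y=V'(x_0)$, $\beta=c_0-rx_0$ and $\nu=k-1$. Let
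\[
P(t)=V(x_0+t),\qquad \Phi(t)=f(c_0+rt,x_0+t),\qquad \varphi=\Phi'.
\]
The function $\varphi$ is nonnegative and nonincreasing, and $\varphi(0)\ge ry$. A hat denotes the Laplace transform. By (\ref{eq:W}),
\begin{equation}\label{eq:slope}
yW'(x_0)=(\delta+1-\beta)y-\varphi(0).
\end{equation}
Inserting $\pi=1$ and $c=c_0+rt$ in (\ref{eq:HJB}) gives
\begin{equation}\label{eq:sub}
\delta P\ge P''+(2-\beta)P'+\Phi,\qquad t\ge0 .
\end{equation}
Equality holds at $t=0$, where $P''(0)=-y$. So $\delta P(0)-\Phi(0)=(1-\beta)y$.

Let $\lambda$ be the positive root of $\lambda^2+(2-\beta)\lambda=\delta$. Since $P'$ is bounded and monotone, integration by parts gives
\[
\int_0^\infty e^{-\lambda t}[\delta P-P''-(2-\beta)P']\,dt=y+\frac{\delta P(0)}{\lambda},\qquad
\hat\Phi(\lambda)=\frac{\Phi(0)+\hat\varphi(\lambda)}{\lambda}.
\]
Therefore (\ref{eq:sub}) implies
\begin{equation}\label{eq:lap}
(\lambda+1-\beta)y\ge\hat\varphi(\lambda).
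\end{equation}
If $c^*(x_0+t)\ne c_0+rt$ for some $t$, then (\ref{eq:sub}) is strict on an interval, and (\ref{eq:lap}) is strict.

We claim that $\lambda\le\nu$. Note that $\lambda(\lambda+1-\beta)=\delta-\lambda$, and that $s\hat\varphi(s)=\int_0^\infty e^{-t}\varphi(t/s)dt$ is nondecreasing in $s$. Also, $g(0)\ge0$ means that $k\hat\varphi(\nu)\ge\varphi(0)$. If $\lambda>\nu$, then (\ref{eq:lap}) and (\ref{eq:id}) give
\[
(\delta-\lambda)y\ge\lambda\hat\varphi(\lambda)\ge\nu\hat\varphi(\nu)\ge\frac{\nu ry}{k}=(\delta-\nu)y,
\]
a contradiction. This proves the claim.

By (\ref{eq:G}), $g$ is bounded and $\nu g-g'=\varphi+\varphi'$. Multiply (\ref{eq:lap}) by $1+\lambda$, and use $(1+\lambda)(\lambda+1-\beta)=\delta+1-\beta$ and (\ref{eq:slope}). We obtain
\[
yW'(x_0)\ge(1+\lambda)\hat\varphi(\lambda)-\varphi(0)
=\int_0^\infty e^{-\lambda t}(\varphi+\varphi')\,dt
=g(0)+(\nu-\lambda)\hat g(\lambda)\ge g(0).
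\]
The first inequality is strict whenever (\ref{eq:lap}) is. \done

\pf{Theorem \ref{thm:criterion}}
Suppose that $W(x_0)=1$ and $W'(x_0)\le0$. By Lemma \ref{lem:slack} and (\ref{eq:W}), $(c^*(x_0),x_0)\in{\cal D}$. Lemma \ref{lem:key} then gives $W'(x_0)>0$, a contradiction. So $W'>0$ wherever $W=1$, and there is at most one such point $x^*$. If there is none, $\U=(0,\infty)$. Otherwise $\U=(0,x^*)$ and $\B=(x^*,\infty)$.

Finally, $W$ is $C^2$, $A''(1-)=2$ and $A''(1+)=0$. By (\ref{eq:V2}), the right derivative of $V'''$ at $x^*$ exceeds the left derivative by $2V'(x^*)W'(x^*)^2>0$. \done

\bigskip
Both families of counterexamples rest on the following lemma, in which $W$ is prescribed.

\begin{lemma}\label{lem:inverse}
Let $v$ be a utility function or zero. Let $W:(0,\infty)\to(0,2)$ be $C^2$, let $y>0$ solve $y'=-A(W)y$, and define the $C^1$ function
\begin{equation}\label{eq:c}
c=W+rx+\frac{\delta-r-W'-v'/y}{A(W)} .
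\end{equation}
Assume that
\begin{enumerate}
\item[(i)] $W\le Cx$, $0<c\le Cx$ and $c'>0$ on $(0,\infty)$, and $c(\infty)=\infty$;
\item[(ii)] $y$ is integrable near zero, and $y=O(x^{-\rho})$ at infinity for some $\rho\in(1/k,1)$.
\end{enumerate}
Then $u'(c(x))=y(x)$ and $u(0)=0$ define a utility function, whose relative risk aversion at $c(x)$ is $A(W)c/c'$. For $f=u(c)+v(x)$ we have $V'=y$, $\U=\{W<1\}$ and $\B=\{W>1\}$.
\end{lemma}

\noindent{\bf Proof.}
The map $c$ is a $C^1$ diffeomorphism of $(0,\infty)$. So $u'$ is $C^1$, and $u''(c)c'=-A(W)y<0$. This gives the stated risk aversion. The bound $W\le Cx$ gives $y(0+)=\infty$. Since $y$ is decreasing and integrable near zero, $xy(x)\to0$ as $x\to0$, and $\int_0^1x|y'|dx<\infty$. Integration by parts then gives $\int_0^1yc'dx<\infty$, so $u'$ is integrable near zero. As $c\le Cx$, we have $u'(z)=O(z^{-\rho})$ at infinity. Thus $u$ is a utility function.

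Let $\overline V(x)=\int_0^xy$. Its residual in (\ref{eq:HJB}) is
\[
\delta\overline V-yW-[u(c)-cy+v]-rxy .
\]
The derivative of this expression vanishes by (\ref{eq:c}), and each term tends to zero at the origin. So $\overline V$ solves (\ref{eq:HJB}).

Choose $\psi=x^\gamma$ with $\gamma<1-1/k$ so large that $V$ and $\overline V$ are $o(\psi)$ at infinity. Let $V_1,V_2$ be these two solutions in either order, and let $\epsilon>0$. If $V_1-V_2-\epsilon\psi$ were somewhere positive, it would have a positive interior maximum. There $V_1'=V_2'+\epsilon\psi'$ and $V_1''\le V_2''+\epsilon\psi''$. Using the maximizers for $V_1$ in (\ref{eq:HJB}), together with (\ref{eq:psi}) and $\psi'>0$, we get $\delta V_1\le\delta V_2+\epsilon\delta\psi$ at that point, a contradiction. Letting $\epsilon\to0$ gives $V=\overline V$. \done

\pf{Theorem \ref{thm:iff}}
Here $r=0$ and $k=1+\delta$. The function $G$ depends only on $x$, and (\ref{eq:iff}) says that $G\ge0$ on $(1/k,\infty)$.

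\step1 (Sufficiency) Assume (\ref{eq:iff}), and let $W(x_0)=1$. Then $x_0>1/k$ by Lemma \ref{lem:slack}. Since $u'(c^*)=V'$ and $V''(x_0)<0$, $c^*$ is not constant on $[x_0,\infty)$. Lemma \ref{lem:key} gives $W'(x_0)>0$, so there is at most one such point. If there were none, then $W<1$ everywhere. But $V'\to0$, so $c^*\to\infty$, and (\ref{eq:WU}) would give $W'\to-\infty$. This contradicts $W>0$. So the two-regions property holds.

\medskip
Now assume that (\ref{eq:iff}) fails. We construct data for Lemma \ref{lem:inverse} with $W=1$ on an interval $[a,b]$, and then perturb $W$.

\step2 (The interval) Put
\[
\Gamma(x)=-e^{-\delta x}G(x)=-\int_x^\infty e^{-\delta s}(v'+v'')(s)\,ds .
\]
This function is $C^1$, tends to zero at infinity, and is positive at some $\bar x>1/k$. By Sard's theorem it has a regular value $\alpha\in(0,\Gamma(\bar x))$. Let $b>\bar x$ be the largest solution of $\Gamma=\alpha$. Then $\Gamma'(b)<0$, and $\Gamma<\alpha$ on $(b,\infty)$. Choose $a\in(1/k,b)$ such that $\Gamma'<0$, that is $v'+v''<0$, on $[a,b]$.

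Since $v'(x)\le v(x)/x$, there is $\rho\in(1/k,1)$ with $v'=o(x^{-\rho})$ at infinity. Let
\[
Q_\infty=\Big(1+\frac{d}{dx}\Big)^2x^{-\rho},\qquad Z_\infty=\Gamma+e^{-\delta x}Q_\infty .
\]
Then $Z_\infty'=e^{-\delta x}(v'+v''+Q_\infty'-\delta Q_\infty)$. So there is $N>b$ such that $Z_\infty'<0$ and $\Gamma<Z_\infty<\alpha$ on $[N,\infty)$. Choose $Z\in C^1[a,\infty)$ with
\[
Z'<0,\qquad Z\ge\Gamma,\qquad Z=\Gamma\text{ on }[a,b],\qquad Z=Z_\infty\text{ on }[N,\infty).
\]
This is possible because $\Gamma<\alpha$ on $(b,N]$ and $\Gamma(N)<Z_\infty(N)<\alpha$: let $Z$ flatten just after $b$, stay close to $\alpha$, and descend just before $N$.

\step3 (Construction on $[a,\infty)$) Let $Q=e^{\delta x}(Z-\Gamma)\ge0$. Let $h\in C^3[a,\infty)$ solve $h''+2h'+h=Q$ with $h=0$ on $[a,b]$. Since $(e^xh)''\ge0$, we have $h\ge0$ and $h+h'\ge0$. For $x\ge N$,
\begin{equation}\label{eq:h}
h(x)=x^{-\rho}+(\alpha_0+\alpha_1x)e^{-x}
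\end{equation}
with constants $\alpha_0,\alpha_1$. For a large constant $\Lambda$, put
\[
y=\Lambda e^{-x}+h,\qquad W=2+y'/y .
\]
By (\ref{eq:h}), $y'<0$ on $[a,\infty)$ when $\Lambda$ is large. Also $y+y'\ge0$. So $1\le W<2$, $y'=-A(W)y$, and $W=1$ on $[a,b]$. Formula (\ref{eq:c}) reads $-cy'=\delta y-2y'-y''-v'$, that is,
\[
c=k+\frac{n}{\Lambda e^{-x}-h'},\qquad n:=\delta h+(\delta-1)h'-h''-v' .
\]
Consequently
\begin{equation}\label{eq:cprime}
(y')^2c'=\Lambda e^{-x}(n+n')+(nh''-n'h').
\end{equation}
The first term is positive, because
\[
n+n'=\delta Q-Q'-v'-v''=-e^{\delta x}Z'>0 .
\]
By (\ref{eq:h}) and $v''<0$, we have $n\sim\delta x^{-\rho}$ and $n'\ge-(\delta\rho+o(1))x^{-\rho-1}$ at infinity. Hence
\[
nh''-n'h'\ge(\delta\rho+o(1))\,x^{-2\rho-2}.
\]
The second term of (\ref{eq:cprime}) is thus positive outside a compact interval that does not depend on $\Lambda$. On that interval the first term dominates for large $\Lambda$. So $c'>0$ on $[a,\infty)$ for all large $\Lambda$. Moreover, $c\sim\delta x/\rho$ and $y\sim x^{-\rho}$ at infinity.

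\step4 (Construction on $(0,a]$) Fix $\kappa$ with $\max(1,1/a)<\kappa<k$, and a small $x_0>0$. On $[x_0,a]$, choose a smooth concave $W$ that equals $\kappa x$ near $x_0$, has $W'>0$ on $[x_0,a)$, and joins the constant $1$ smoothly at $a$. Write $c_0=W(k-W')$. Then
\[
c_0'=W'(k-W')-WW''>0\qquad\text{on }[x_0,a).
\]

Near zero we need $y$ to dominate $v'$. For small $\epsilon\in(0,1)$, let
\[
\Omega(t)=\int_0^1\frac{v'(s)\,ds}{\cosh(\epsilon(t-\ln s))}.
\]
This function is positive and integrable on $\mathbb R$. It satisfies $|\Omega^{(j)}|\le C\epsilon^j\Omega$ for $j=1,2,3$, with $C$ independent of $\epsilon$. Restricting the integral to $[x/2,x]$ shows that $\Omega(\ln x)/x\ge v'(x)/4$ for $x\le1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. On $(0,x_0]$ put $W(x)=x\tau(\ln x)$, where
\[
\tau=\kappa\chi_\epsilon+\frac{1-\chi_\epsilon}{1-\Omega'/\Omega},\qquad \chi_\epsilon(t)=\chi(\epsilon(t-\ln x_0)).
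\]
For small $\epsilon$ we have $1/2\le\tau\le\kappa$, and $\tau',\tau''=O(\epsilon)$ uniformly. We can therefore fix $\epsilon$ so that
\[
c_0'=(\tau+\tau')(k-\tau-\tau')-\tau(\tau'+\tau'')
\]
is bounded below by a positive constant on $(0,x_0]$.

On $(0,a]$ put $y=\Lambda y_0$, where $y_0(x)=\exp(-a+\int_x^a ds/W(s))$. This matches Step 3 at $a$. Near zero, $y_0$ is a constant multiple of $\Omega(\ln x)/x$. So $y_0$ is integrable there, and $v'/y_0$ is bounded on $(0,a]$. By (\ref{eq:c}),
\[
c=c_0-\frac{Wv'}{\Lambda y_0},\qquad c'=c_0'-\frac{Wv''+(1+W')v'}{\Lambda y_0}.
\]
The last numerator equals $v'+v''<0$ at $a$. So $c'>0$ on a left neighborhood of $a$ that does not depend on $\Lambda$. On the rest of $(0,a]$, $c_0'$ has a positive lower bound and $c'\ge c_0'-C/\Lambda$. Thus $c'>0$ on $(0,a]$ for all large $\Lambda$. Also $|c|\le Cx$, so $c(0+)=0$ and $c>0$. All hypotheses of Lemma \ref{lem:inverse} now hold for every sufficiently large $\Lambda$.

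\step5 (Perturbation) Fix a large $\Lambda$. Given disjoint open sets $O_1,O_2\subseteq(a,b)$, take $\phi\in C^\infty(\mathbb R)$ that is negative on $O_1$, positive on $O_2$, and zero elsewhere. A rapidly convergent sum of bump functions, one for each component, will do.

Replace $W$ by $W+\epsilon'\phi$, and solve again for $y$, keeping $y(b)$ fixed. Nothing changes on $[b,\infty)$. On $[a,b]$, $c$ changes by $o(1)$ in the $C^1$ norm as $\epsilon'\downarrow0$. On $(0,a]$, $\Lambda$ is multiplied by $1+o(1)$. So Lemma \ref{lem:inverse} applies for small $\epsilon'>0$. It gives a utility function $u$ with $\U\cap(a,b)=O_1$ and $\B\cap(a,b)=O_2$. \done

\pf{Lemma \ref{lem:R}}
Let $J(R)$ be the integral in (\ref{eq:R}). Both $e^{-s}$ and $(1+s/w)^{-(w+1)}$ are probability densities on $(0,\infty)$, and they differ. H\"older's inequality gives $J((w+1)/k)<1$, which is the upper bound.

For the lower bound, $1/(1+t)\le1/(1+\tanh t)=(1+e^{-2t})/2$ for $t\ge0$. Hence
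\[
\int_0^\infty e^{-s}\ln\Big(1+\frac sw\Big)ds=\int_0^\infty\frac{e^{-wt}}{1+t}\,dt\le\frac{w+1}{w(w+2)}.
\]
Jensen's inequality for the density $e^{-s}$ gives
\[
\ln J(R)>\frac1k-R\,\frac{w+1}{w(w+2)} .
\]
The right-hand side vanishes at $R=w(w+2)/(k(w+1))$. \done

\pf{Theorem \ref{thm:wealth}}

\step1 (Part 1) With $R=\RR(1)$, the hypothesis gives $f_x(c,x+t)\ge f_x(c,x)(1+t/x)^{-R}$. Substituting $s=kt$ in (\ref{eq:G}), we get
\begin{equation}\label{eq:Gpower}
\frac{G(c,x)}{f_x(c,x)}\ge\int_0^\infty e^{-(1-1/k)s}\Big(1+\frac{s}{kx}\Big)^{-R}ds-1 .
\end{equation}
The right-hand side is positive for $x>1/k$, so Theorem \ref{thm:criterion} applies.

It remains to exclude $\U=(0,\infty)$. In that case $0<W<1$, and $V'=O(e^{-x})$ by (\ref{eq:V2}). There are points $x_n\to\infty$ with $W'(x_n)\ge-1$. Put $c_n=c^*(x_n)$ and $\bar c=k+1$. By (\ref{eq:WU}), $c_n\le\bar c$ and $f_x(c_n,x_n)\le\bar cV'(x_n)$. Monotonicity and concavity of $f$ give
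\[
f_x(\bar c,x_n+1)\le f(\bar c,x_n+1)-f(c_n,x_n)\le2\bar cV'(x_n)=O(e^{-x_n}).
\]
This contradicts $f_x(\bar c,x)\ge f_x(\bar c,1)x^{-R}$ for $x\ge1$.

\step2 (Part 2) Let $R>\RR(1)$, so that $R>1/k$ by Lemma \ref{lem:R}. If $R<1$, take $v=x^{1-R}/(1-R)$. If $R\ge1$, take $v$ with $v(0)=0$ and $v'>0$ whose relative risk aversion is continuous, lies in $[1/2,R]$, equals $1/2$ near zero, and equals $R$ on $[1/k,\infty)$. In both cases $v$ is a utility function, and (\ref{eq:Gpower}) is an equality for $x\ge1/k$. Its right-hand side is negative at $x=1/k$, hence also slightly above $1/k$. So (\ref{eq:iff}) fails, and Theorem \ref{thm:iff} applies. \done

\pf{Theorem \ref{thm:interest}}

\step1 (Part 1) Here $Df=ru'$. By (\ref{eq:id}), every $(c,x)\in{\cal D}$ satisfies $c\ge k-\eta+k\eta x>k$. Let $R=\RR(k/\eta)$. For $c>k$ and $t>0$,
\[
u'(c+rt)\ge u'(c)(1+rt/c)^{-R}>u'(c)(1+\eta t)^{-R}.
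\]
By (\ref{eq:G}) and (\ref{eq:R}), $G>0$ whenever $c>k$. So Theorem \ref{thm:criterion} applies.

If $\U=(0,\infty)$, then $u'(c^*)=V'=O(e^{-x})$. Since $u'(c)\ge u'(1)c^{-R}$ for $c\ge1$, $c^*$ grows at least exponentially. Then (\ref{eq:WU}) gives $W'\to-\infty$, which is impossible. The explicit bound follows from Lemma \ref{lem:R} with $w=k/\eta$.

\step2 (Setup for Part 2) Fix $\alpha$ with $1/R<\alpha<k\eta/(k+\eta)$. Then
\begin{equation}\label{eq:alpha}
\alpha<\min(k,\eta),\qquad 1+\frac\eta k-\frac{k}{k-\alpha}>0 .
\end{equation}
We use Lemma \ref{lem:inverse} with $v=0$, and prescribe $W$ as a function of $z=-\ln y\in\mathbb R$. A dot denotes $d/dz$. With $T=1/A(W)$, which satisfies $T\ge W$, we have
\begin{equation}\label{eq:cz}
x(z)=\int_{-\infty}^zT,\qquad c=W+rx+(\delta-r)T-\dot W .
\end{equation}
The relative risk aversion of $u$ is $c/\dot c$. We first build a continuous, piecewise $C^2$ function $W$ on four intervals. On each of them $c>0$ and $\dot c\ge\alpha c$, and $c$ has no downward jumps.

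\step3 (The first two intervals) Take $\kappa\in(\max(1,\alpha),k)$. For $z\le0$ let $W=e^{\kappa z}=\kappa x$. Then $c=(k-\kappa)(\kappa+\eta)x>0$ and $\dot c=\kappa c$.

On $[0,z_1]$ let $W=1$. Then $x=1/\kappa+z$, $c=k-\eta+k\eta x$ and $\dot c=k\eta$. At $z=0$, $c$ jumps upward. As $\kappa\uparrow k$ and $z_1\downarrow0$, $(x,c)$ tends to $(1/k,k)$ uniformly on this interval. By (\ref{eq:alpha}), we can fix $\kappa$ and $z_1>0$ so that $\dot c\ge\alpha c$ there, and so that
\[
F:=W+\eta x-\frac{c}{k-\alpha}
\]
is positive at $z_1$.

\step4 (The last two intervals) From $z_1$, continue $(x,W,c)$ as the solution of
\[
\dot x=T,\qquad \dot W=W+rx+(\delta-r)T-c,\qquad \dot c=\alpha c .
\]
By (\ref{eq:id}),
\[
\dot F=kF+(k-1)(T-W)\ge kF .
\]
So $F\ge F(z_1)e^{k(z-z_1)}>0$. Moreover,
\[
\dot W=\dot F-\eta T+\frac{\alpha c}{k-\alpha}>\frac{\alpha c(z_1)}{k-\alpha}-\eta T ,
\]
so $W$ stays bounded away from zero.

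Let $K=2+2\alpha/r$. At $z_1$ we have $T-\alpha x<K$. If this inequality persisted, the solution would exist for all $z\ge z_1$, with $x=O(e^{\alpha z})$. Then $F\le2+\eta x=O(e^{\alpha z})$, which is impossible because $\alpha<k$. So there is a first $z_2$ with $T-\alpha x=K$, and $\dot T(z_2-)\ge\alpha T(z_2)$.

For $z\ge z_2$ let $T=\alpha x+K$ and $W=2-1/T$. Then $\dot T=\alpha T$. So $\dot W$ does not jump upward at $z_2$, and $c$ does not jump downward. By (\ref{eq:cz}),
\[
c=(\delta-r)T+rx+2-\frac{1+\alpha}{T},\qquad
\dot c-\alpha c=rK-2\alpha+\frac{2\alpha(1+\alpha)}{T}>0 .
\]
In particular $c$ remains positive.

\step5 (Smoothing and perturbation) By (\ref{eq:cz}),
\begin{equation}\label{eq:lin}
\dot c-c/R=-\ddot W+b_1(W)\dot W+b_2(W)-rx/R,
\end{equation}
where $b_1$ and $b_2$ are continuous on $(0,2)$. On $z>-1$, this distribution is bounded below by the positive constant $(\alpha-1/R)c(-1)$.

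Mollify $W$ near $0$, $z_1$ and $z_2$, and patch it to the original function with fixed cutoffs supported in small neighborhoods of these points. Define $x$ and $c$ again by (\ref{eq:cz}). As the mollification radius tends to zero, $W$ and $x$ change by $o(1)$ uniformly. Away from the three points, $W$ converges in $C^2$. Near them, $\dot W$ is bounded and enters (\ref{eq:lin}) linearly, so the new value of (\ref{eq:lin}) equals the mollified old value plus $o(1)$.

We obtain a $C^2$ function $W$ with $\dot c>c/R$ everywhere. The function $c$ is unchanged and positive for $z\le-1$. Hence it is positive, increasing and unbounded. As a function of $x$, $W$ is $C^2$ and equals $1$ on some interval $[a,b]$ with $a<b$. Near zero, $W$ and $c$ are linear in $x$, and $y=Cx^{-1/\kappa}$ is integrable. At infinity, $c=O(x)$ and $y=O(x^{-1/\alpha})$, where $1/\alpha>1/k$. So the hypotheses of Lemma \ref{lem:inverse} hold, and $A(W)c/c'<R$.

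Finally, replace $W(x)$ by $W(x)+\epsilon'\phi(x)$, with $\phi$ as in Step 5 of the proof of Theorem \ref{thm:iff}. Since $v=0$, $c$ changes only on $[a,b]$, and there by $o(1)$ in the $C^1$ norm. For small $\epsilon'>0$, Lemma \ref{lem:inverse} gives a utility function with relative risk aversion less than $R$, for which $\U\cap(a,b)=O_1$ and $\B\cap(a,b)=O_2$. \done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bakshi, G., and Z. Chen (1996): ``The Spirit of Capitalism and Stock-Market Prices,'' {\em American Economic Review}, 86, 133--157.
\item Black, F. (1988): ``Individual Investment and Consumption under Uncertainty,'' in {\em Portfolio Insurance: A Guide to Dynamic Hedging}, ed.\ by D. Luskin. Wiley. Circulated in 1968.
\item Cox, A. M. G., D. Hobson, and J. Ob\l\'oj (2014): ``Utility Theory Front to Back: Inferring Utility from Agents' Choices,'' {\em International Journal of Theoretical and Applied Finance}, 17. arXiv:1101.3572.
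\item Federico, S., P. Gassiat, and F. Gozzi (2015): ``Utility Maximization with Current Utility on the Wealth: Regularity of Solutions to the HJB Equation,'' {\em Finance and Stochastics}, 19, 415--448.
\item Fleming, W. H., and H. M. Soner (2006): {\em Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer.
\item Grossman, S. J., and J.-L. Vila (1992): ``Optimal Dynamic Trading with Leverage Constraints,'' {\em Journal of Financial and Quantitative Analysis}, 27, 151--168.
\item He, H., and C.-F. Huang (1994): ``Consumption-Portfolio Policies: An Inverse Optimal Problem,'' {\em Journal of Economic Theory}, 62, 257--293.
\item Karatzas, I., J. P. Lehoczky, S. P. Sethi, and S. E. Shreve (1986): ``Explicit Solution of a General Consumption/Investment Problem,'' {\em Mathematics of Operations Research}, 11, 261--294.
\item Merton, R. C. (1971): ``Optimum Consumption and Portfolio Rules in a Continuous-Time Model,'' {\em Journal of Economic Theory}, 3, 373--413.
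\item Tian, W., and Z. Zhu (2022a): ``A Portfolio Choice Problem under Risk Capacity Constraint,'' {\em Annals of Finance}, 18. arXiv:2005.13741.
\item Tian, W., and Z. Zhu (2022b): ``Smoothness of the Value Function for Optimal Consumption Model with Consumption-Wealth Utility and Borrowing Constraint,'' arXiv:2210.01016.
\item Vila, J.-L., and T. Zariphopoulou (1997): ``Optimal Consumption and Portfolio Choice with Borrowing Constraints,'' {\em Journal of Economic Theory}, 77, 402--431.
\item Xu, Z. Q., and F. Yi (2016): ``An Optimal Consumption-Investment Model with Constraint on Consumption,'' {\em Mathematical Control and Related Fields}, 6. arXiv:1404.7698.
\item Zariphopoulou, T. (1994): ``Consumption-Investment Models with Constraints,'' {\em SIAM Journal on Control and Optimization}, 32, 59--85.
\end{list}

\end{document}
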